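\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\BoS}{\textsf{BoS}}
\newtheorem{theorem}{\textbf{Theorem}}

\begin{document}
\allowdisplaybreaks

\title{Draining Time Can Simplify the Analysis of Blocking-one Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Huang, Pawar, Zhang and Ramchandran on Blocking-one Scheduling (BoS). The theorem determines the capacity and the steady-state distribution under BoS of a storage system with one content, a $(2r,2)$ MDS code, Poisson arrivals and identical exponential servers. We follow a single quantity, the mean time needed to drain the backlog, and compute its long-run growth rate. This one limit shows that the capacity condition is both necessary and sufficient, and also gives the probability that the system is empty. The proof sums no infinite families of balance equations and uses no matrix-analytic theory.
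\end{abstract}

\section{Introduction}
A data center that stores a popular file in coded form has many ways to serve each read, and it can use this freedom to shorten its queues. To measure the benefit, Huang, Pawar, Zhang and Ramchandran~\cite{hpzr} introduced \textsf{Blocking-one Scheduling} (\BoS) for a two-packet file stored on $2r$ exponential servers with Poisson requests. Their main theorem says that \BoS{} gives up a fraction $1/(8r^2-4r+1)$ of the ideal throughput, and provides a recursion for its steady-state distribution.

The recursion comes from local balance equations. The hard part is global: \emph{one must decide when a steady state exists, and find the probability $\pi_0$ that starts the recursion}. Both questions involve the entire infinite state space. In this paper, we answer them together by measuring the backlog in units of time.

For a concrete example, take $4$ busy servers of rate $1$, and suppose that one of them has just started the first packet of a request whose second packet is waiting. The next completion takes mean time $1/4$. With probability $3/4$ it occurs at another server, which starts the second packet, and the following request can start after a further mean time $1/4$. With probability $1/4$ it occurs at the same server, which \BoS{} then leaves idle, and the further mean time is $1/3$. A request therefore holds up the line for a mean time
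\[
\tau=\frac14+\frac34\cdot\frac14+\frac14\cdot\frac13=\frac{25}{48}.
\]
This suggests a capacity of $48/25$, or $96\%$ of the ideal rate $2$.

To turn this calculation into a proof, we assign to each state its mean \emph{draining time} $w$. Outside finitely many states, an arrival adds exactly $\tau$ to $w$, and service removes $w$ at mean rate exactly $1$, whether or not a server is blocked. The growth rate of $\mathbb{E}[w]$ is thus an expression in finitely many limiting probabilities. In an unstable system those probabilities vanish, and in a stable system the growth rate vanishes. These two observations give the capacity and $\pi_0$. The only outside result we use is the basic convergence theorem for Markov chains.

\paragraph*{Related Work}
The model, the Markov chain and Theorem~\ref{thm} are due to~\cite{hpzr}. The proof there sums four infinite families of balance equations and eliminates three unknown series to find $\pi_0$. It reads the capacity off the condition that $\pi_0$ be a valid probability, and leaves the positivity of the later terms to the reader. Our argument replaces all of this and also proves that the steady state exists. The local equations in our last step are those of~\cite{hpzr}, in condensed form. The authors of~\cite{slr} treat general $(n,k)$ codes, with \BoS{} as their MDS-Reservation(1) policy. They recover its capacity from the stability criterion for quasi-birth-death processes~\cite{neuts}, and compute the distribution with a numerical solver; see also~\cite[Sec.~2.2]{al}. We do not need that criterion.

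Our tools are standard. Drift arguments for stability go back to Foster~\cite{foster}, and equating the work that enters with the work that leaves is a rate conservation law~\cite{miyazawa}. Correcting the queue length so that its drift becomes constant is also a known device; see, e.g.,~\cite{ghh}. The authors of~\cite{lk} view the dispatcher of a coded system as a virtual single server, and use this to approximate the delay of a different blocking policy. What we contribute is the explicit function $w$ for \BoS{} and the short proof that it yields.

Section~\ref{sec:model} gives the model and Section~\ref{sec:scheme} recalls \BoS. Section~\ref{sec:analysis} derives the Markov chain and states the theorem, and Section~\ref{sec:conclusion} concludes. The whole proof is in Appendix~A.

\section{System Model}\label{sec:model}
The system has $n=2r$ storage units (SUs), where $r\ge2$, and holds one content made of two packets. Requests arrive as a Poisson process of rate $\lambda\ge0$ and join one unbounded queue at a dispatcher. Each request consists of two \emph{packet requests}. An SU serves one packet request at a time. Service times are exponential with rate $\mu>0$, and are independent of each other and of the arrivals.

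\section{Storage and scheduling scheme}\label{sec:scheme}
The two packets are encoded with an $(n,2)$ maximum-distance-separable (MDS) code, and each SU holds one coded packet. The two packet requests of a request may thus go to any two SUs, provided that these are \emph{distinct}. \BoS{} enforces this constraint in first-come-first-served order, as shown in Algorithm~\ref{alg}.

\begin{algorithm}
\caption{\textsf{Blocking-one Scheduling} (\BoS)~\cite{hpzr}}\label{alg}
\begin{algorithmic}[1]
\STATE After each arrival or completion, look at the first packet request in the queue.
\STATE If some idle SU has not served the other packet request of the same request, send it to such an SU.
\STATE Continue until the queue is empty or its first packet request cannot be sent.
\end{algorithmic}
\end{algorithm}

An SU that finishes the first packet request of a request while the second is still queued must stay idle. We call such an SU \emph{blocked}.

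\section{Analyzing the \BoS{} algorithm}\label{sec:analysis}

\subsection{The system evolution}
The \emph{level} $|x|$ of a state $x$ is the number of packet requests in the system. As in~\cite{hpzr}, each level $j=n+2m$, $m\ge0$, has a ``perfect'' state $(j,p)$ and a ``good'' state $(j,g)$. Every other level has one state, named by the level. The states and their service transitions are the following.
\begin{itemize}
\item In state $l\le n-1$, the queue is empty and $l$ SUs are busy. The chain moves to $l-1$ at rate $l\mu$.
\item In state $(j,p)$, all SUs are busy and $m$ whole requests wait. An SU that finishes starts the next request, if any. The chain moves to $j-1$ at rate $n\mu$.
\item In state $j+1$, all SUs are busy, one of them with the first packet request of the head-of-line request. The second one waits, followed by $m$ whole requests. If that SU finishes, it is blocked; any other SU that finishes takes the second packet request. The chain moves to $(j,g)$ at rate $\mu$ and to $(j,p)$ at rate $(n-1)\mu$.
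\item In state $(j,g)$, one SU is blocked, the rest are busy, and the queue is as in state $j+1$. An SU that finishes takes the second packet request, and the blocked SU then starts the next request, if any. The chain moves to $j-1$ at rate $(n-1)\mu$.
\end{itemize}
Arrivals occur at rate $\lambda$. An arrival raises the level by two and keeps the label $p$ or $g$, if there is one. From state $n-2$ it leads to $(n,p)$.

We call the system \emph{stable} if this chain has a stationary distribution. For $\lambda>0$ the chain is irreducible: arrivals lead from $0$ to arbitrarily high levels, and completions lead from any state to every state of lower level. Since the rates are bounded, stability is then the same as positive recurrence.

\subsection{Performance of \BoS: Capacity and steady state}
The theorem uses the constants of~\cite{hpzr}, which we write in terms of $n=2r$. Let $\eta\triangleq\lambda\tau$, where
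\begin{equation}
\tau\triangleq\frac1{n\mu}+\frac{n-1}{n}\cdot\frac1{n\mu}+\frac1n\cdot\frac1{(n-1)\mu},\label{eq:tau}
\end{equation}
and let
\begin{align*}
\gamma_p&\triangleq n(\lambda+(n-1)\mu)+(\lambda+n\mu),\\
\gamma_g&\triangleq-\frac{n-1}{n}(\lambda+n\mu)-(n-1)(\lambda+(n-1)\mu),\\
\beta_p&\triangleq\frac{\lambda(\lambda+(n-1)\mu)}{\mu},\qquad
\beta_g\triangleq-\frac{\lambda(\lambda+n\mu)}{n\mu}.
\end{align*}
Set $a_0=1$, $a_1=\lambda/\mu$, and $a_l=\frac{\lambda}{l\mu}(a_{l-1}+a_{l-2})$ for $2\le l\le n-1$.

We write $\pi_l$ for the stationary probability of level $l$, and $\pi_j^p,\pi_j^g$ for those of the states $(j,p),(j,g)$, so that $\pi_j=\pi_j^p+\pi_j^g$. We also put $\pi_{n-2}^p\triangleq\pi_{n-2}$ and $\pi_{n-2}^g\triangleq0$. With this convention, one formula covers the cases $j=n$ and $j>n$, which are listed separately in~\cite{hpzr}.

\begin{theorem}[Huang et al.~\cite{hpzr}]\label{thm}
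For the system of Section~\ref{sec:model} operated by \BoS:
\begin{enumerate}
\item[(a)] The system is stable if and only if
\begin{equation}
0\le\lambda<r\mu\Big(1-\frac1{8r^2-4r+1}\Big).\label{eq:rate}
\end{equation}
\item[(b)] When (\ref{eq:rate}) holds, the stationary distribution is unique. It is determined by
\begin{align}
\pi_0&=\frac{1-\eta}{(1-\eta)\sum_{l=0}^{n-2}a_l+\frac{\lambda a_{n-2}}{n\mu}+a_{n-1}},\label{eq:pi0}\\
\pi_l&=a_l\pi_0,\qquad 1\le l\le n-1,\label{eq:low}
\end{align}
and, for $j=n,n+2,\dots$ and $s\in\{p,g\}$,
\begin{align}
\pi_j^s&=\frac1{\gamma_s}\big[\beta_s(\pi_{j-2}^p+\pi_{j-2}^g+\pi_{j-1})\nonumber\\
&\qquad\quad+\lambda\pi_{j-2}^p-(n-1)\lambda\pi_{j-2}^g\big],\label{eq:even}\\
\pi_{j+1}&=\frac{\lambda}{n\mu}(\pi_j^p+\pi_j^g+\pi_{j-1}).\quad\Diamond\label{eq:odd}
\end{align}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix~A.
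\end{IEEEproof}

The proof also explains the constants. The right side of (\ref{eq:rate}) is $1/\tau$, so $\eta$ is the load at the head of the line. Formula (\ref{eq:pi0}) says that draining time is added and removed at the same average rate.

\section{Conclusion}\label{sec:conclusion}
In this paper, we derived the capacity of \BoS{} for a $(2r,2)$ code, and the probability that the system is empty, from the growth rate of one explicit function. The rest of the steady-state distribution follows from local balance equations. The function can be written down directly because, without arrivals, the chain descends one level at a time and has only one state at every second level. We have not treated contents with more than two packets, for which we refer to~\cite{slr}.

\section*{Appendix A -- Proof of Theorem~\ref{thm}}
We use the convergence theorem for an irreducible aperiodic Markov chain $(X_t)$ on a countable set~\cite[Secs.~1.7--1.8]{norris}: the limits $\pi(x)=\lim_{t\to\infty}\mathbb{P}(X_t=x)$ exist; if there is a stationary distribution, then it equals $\pi$ and is strictly positive; otherwise $\pi\equiv0$.

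\begin{IEEEproof}
If $\lambda=0$, the chain is absorbed at $0$ and the formulas give the point mass at $0$. So let $\lambda>0$. By (\ref{eq:tau}),
\[
\frac1\tau=\frac{n^2(n-1)\mu}{2n^2-2n+1}=r\mu\Big(1-\frac1{8r^2-4r+1}\Big),
\]
so (\ref{eq:rate}) says that $\eta<1$.

\emph{Step 1: The draining time.}
Put $w(x)=0$ for $|x|<n$, and for $j=n+2m$, $m\ge0$, put
\begin{gather*}
w(j,p)=m\tau+\frac1{n\mu},\qquad w(j,g)=m\tau+\frac1{(n-1)\mu},\\
w(j+1)=(m+1)\tau.
\end{gather*}
This is the mean time to fall below level $n$ with arrivals switched off. Let $Q$ be the generator of the chain. We compute the drift $Qw(x)=\sum_{y\ne x}Q(x,y)(w(y)-w(x))$.

Completions contribute $0$ below level $n$, and $-1$ at every other state. For $(j,p)$ and $(j,g)$ this holds because $w(j-1)=m\tau$. For $j+1$ the contribution is $\frac{n-1}{n}+\frac1{n-1}-n\mu\tau$, which is $-1$ by (\ref{eq:tau}). An arrival increases $w$ by $\tau$ if $|x|\ge n-1$, by $\frac1{n\mu}$ if $x=n-2$, and by $0$ otherwise. Hence
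\begin{align}
Qw(x)&=(\eta-1)\big(1-\mathbf{1}_{\{|x|\le n-2\}}\big)\nonumber\\
&\quad+\frac{\lambda}{n\mu}\mathbf{1}_{\{x=n-2\}}+\mathbf{1}_{\{x=n-1\}}.\label{eq:drift}
\end{align}

\emph{Step 2: Its growth rate.}
Let $c=\lambda+n\mu$, and let $X_0=0,X_1,\dots$ be the discrete-time chain with transition matrix $I+Q/c$. It has the same stationary distributions as the original chain. It is irreducible, and it is aperiodic because it can stay at $0$. Let $\pi$ be its limit in the convergence theorem. Telescoping gives $c\,\mathbb{E}[w(X_t)]=\sum_{i<t}\mathbb{E}[Qw(X_i)]$. The indicators in (\ref{eq:drift}) involve only finitely many states, so $c\,\mathbb{E}[w(X_t)]/t$ converges to
\begin{equation}
\Delta\triangleq(\eta-1)\Big(1-\sum_{l=0}^{n-2}\pi_l\Big)+\frac{\lambda}{n\mu}\pi_{n-2}+\pi_{n-1}.\label{eq:key}
\end{equation}

If the system is unstable, then $\pi\equiv0$ and $\Delta=\eta-1$. Since $w\ge0$, we get $\eta\ge1$.

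If the system is stable, then $w(X_t)$ converges in distribution to a finite random variable, so $w(X_t)/t\to0$ in probability. This ratio is also bounded by a constant, since the jumps of $w$ take finitely many values. Thus $\Delta=0$. Because $\pi$ is strictly positive, (\ref{eq:key}) then forces $\eta<1$. Part~(a) follows.

\emph{Step 3: The formulas.}
Let the system be stable, and put $\pi_{-1}=0$. For $l\ge1$, the probability flow out of the finite set $\{x:|x|<l\}$ is $\lambda(\pi_{l-1}+\pi_{l-2})$. It equals the flow into the set, which comes from completions at level $l$.

For $l<n$ the inflow is $l\mu\pi_l$, which gives (\ref{eq:low}). Substituting (\ref{eq:low}) into $\Delta=0$ gives (\ref{eq:pi0}).

Now fix $j\in\{n,n+2,\dots\}$. For $l=j+1$ the inflow is $n\mu\pi_{j+1}$, which gives (\ref{eq:odd}). For $l=j$ we obtain
\begin{equation}
n\mu\pi_j^p+(n-1)\mu\pi_j^g=\lambda(\pi_{j-1}+\pi_{j-2}).\label{eq:cut}
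\end{equation}
State $j+1$ sends $n-1$ times as much flow to $(j,p)$ as to $(j,g)$. The balance equation of $(j,p)$ minus $n-1$ times that of $(j,g)$ is therefore
\begin{multline}
(\lambda+n\mu)\pi_j^p-(n-1)(\lambda+(n-1)\mu)\pi_j^g\\
=\lambda\pi_{j-2}^p-(n-1)\lambda\pi_{j-2}^g.\label{eq:split}
\end{multline}
Add $\beta_s/\lambda$ times (\ref{eq:cut}) to (\ref{eq:split}). For either $s\in\{p,g\}$ the other unknown cancels, and the left side becomes $\gamma_s\pi_j^s$. Since $\gamma_p>0>\gamma_g$, we may divide by $\gamma_s$ to get (\ref{eq:even}), the last formula of Part~(b).
\end{IEEEproof}

\begin{thebibliography}{9}
\bibitem{hpzr}
L.~Huang, S.~Pawar, H.~Zhang, and K.~Ramchandran. Codes can reduce queueing delay in data centers. arXiv:1202.1359, 2012.

\bibitem{slr}
N.~B. Shah, K.~Lee, and K.~Ramchandran. The MDS queue: Analysing the latency performance of erasure codes. arXiv:1211.5405, 2012.

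\bibitem{neuts}
M.~F. Neuts. \emph{Matrix-Geometric Solutions in Stochastic Models: An Algorithmic Approach}. Johns Hopkins University Press, 1981.

\bibitem{al}
V.~Aggarwal and T.~Lan. Modeling and optimization of latency in erasure-coded storage systems. arXiv:2005.10855, 2020.

\bibitem{foster}
F.~G. Foster. On the stochastic matrices associated with certain queuing processes. \emph{Annals of Mathematical Statistics}, 24:355--360, 1953.

\bibitem{miyazawa}
M.~Miyazawa. Rate conservation laws: A survey. \emph{Queueing Systems}, 15:1--58, 1994.

\bibitem{ghh}
I.~Grosof, Y.~Hong, and M.~Harchol-Balter. Analysis of Markovian arrivals and service with applications to intermittent overload. arXiv:2405.04102, 2024.

\bibitem{lk}
G.~Liang and U.~C. Kozat. FAST CLOUD: Pushing the envelope on delay performance of cloud storage with coding. arXiv:1301.1294, 2013.

\bibitem{norris}
J.~R. Norris. \emph{Markov Chains}. Cambridge University Press, 1997.
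\end{thebibliography}
\end{document}
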